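\documentclass[smallextended,numbook,runningheads]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hQ}{\widehat{\mathcal{Q}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{On the Worst-Case Order of Convergence of Ritz Values and Refined Ritz
Vectors for Hermitian Quadratic Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Order of convergence for Hermitian quadratic eigenvalue problems}
\institute{}
\maketitle

\begin{abstract}
For a quadratic eigenvalue problem with positive definite leading coefficient,
Huang, Jia and Lin proved that an $m$-dimensional subspace at angle $\theta$ to
an eigenvector yields a Ritz value with error $O(\theta^{1/(2m)})$. We determine
the exact worst-case exponent when the other two coefficients are Hermitian as
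well. It involves the number $\kappa$ of positive eigenvalues of the matrix
polynomial at a real point outside its spectrum. For a simple real eigenvalue
the exponent is $2/\min\{2m-1,2\kappa+2\}$ or $2/\min\{2m-1,2\kappa\}$, according
to a sign. For a nonreal eigenvalue it is $1/\min\{m,\kappa\}$, and it doubles if
the coefficients and the subspace are real. Multiple eigenvalues are also
covered. The constants depend neither on the subspace nor on its dimension, so
the order stops deteriorating once $m\geq\kappa+2$. Explicit examples attain
every exponent. For simple eigenvalues, refined Ritz vectors have the same
worst-case exponents, capped at one.
\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the quadratic eigenvalue problem (QEP)
\begin{equation}\label{qep}
\cQ(\lambda)x\equiv(\lambda^2M+\lambda D+K)x=0,
\end{equation}
in which $M,D,K\in\mathbb{C}^{n\times n}$ are Hermitian and $M>0$. Problems of
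this form describe damped vibrations and, after the spectral parameter is
multiplied by $i$, gyroscopic systems; see the survey \cite{TM}.

When $n$ is large, \eqref{qep} is commonly solved by the Rayleigh--Ritz method.
Given $U\in\mathbb{C}^{n\times m}$ with orthonormal columns, the method forms
\[
\hQ(z)=U^H\cQ(z)U=z^2\widehat M+z\widehat D+\widehat K
\]
and computes the $2m$ roots of $\det\hQ$, which are the Ritz values. Let
$(\lambda_1,x_1)$ with $\|x_1\|=1$ be the desired eigenpair, let $\theta_1$ be
the angle between $x_1$ and $\spn\{U\}$, let $\mu_1$ be a Ritz value nearest to
$\lambda_1$, and put
\[
d=|\mu_1-\lambda_1|.
\]

Huang, Jia and Lin \cite{HJL}, extending the linear theory of Jia and Stewart
\cite{JS}, proved that $d=O(\theta_1^{1/(2m)})$ for $M>0$ and arbitrary $D$ and
$K$. They also proved that, for simple $\lambda_1$, the refined Ritz vector has
error $O(d+\theta_1)$. For nonlinear problems with regular projections, Jia and
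Zheng \cite{JZ} and Jia and Liu \cite{JL} give estimates of the form
$O(\theta_1^{1/p})$. There $p$ is the size of the largest Jordan block of the
Ritz value, so these estimates depend on the projected problem. Shao \cite{Shao}
shows that the exponent $1/m$ is attained for non-Hermitian matrices, and
restores linear convergence by a randomized oblique projection. For the
Rayleigh--Ritz method itself, Table~1 of \cite{Shao} marks the behavior of the
Ritz values of Hermitian nonlinear problems as unknown. Two special cases are
classical. If $m=1$ and $\lambda_1$ is real and simple, the Rayleigh functional
has error $O(\theta_1^2)$ \cite{SS}. If \eqref{qep} is hyperbolic, it has a
definite linearization and the Hermitian linear theory applies \cite{LL}.

The exponent $1/(2m)$ gets worse as the subspace grows, although enlarging the
subspace is the usual way to make $\theta_1$ small. The analysis in \cite{HJL}
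uses no symmetry of $D$ and $K$, while the example there is real symmetric. This
raises the question that we study: \emph{for a Hermitian QEP, what takes the
place of $2m$, and must it grow with the dimension of the subspace?}

The answer depends on an inertia count. Fix a real shift $\tau$ for which
$\cQ(\tau)$ is nonsingular, and let
\[
\kappa=\text{the number of positive eigenvalues of the matrix }\cQ(\tau).
\]
Any such $\tau$ may be used. The hyperbolic problems are those for which some
$\tau$ gives $\kappa=0$. For a gyroscopic system with nonsingular stiffness
matrix and $\tau=0$, the number $\kappa$ counts the negative eigenvalues of the
stiffness matrix. If $\lambda_1$ is real, we call the eigenpair
\emph{positive}, \emph{negative} or \emph{neutral} according to the sign of
\[
(\lambda_1-\tau)\,x_1^H\cQ'(\lambda_1)x_1 .
\]
A simple real eigenvalue is never neutral. We include the neutral case because
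the eigenpair in the example of \cite{HJL} is of this kind. If $\kappa=0$, then
$x_1^H\cQ(z)x_1$ has a real root on each side of $\tau$, so every eigenpair is
real and positive. Thus $\kappa\geq1$ in all the other cases.

\begin{table}[ht]
\caption{The exact worst-case order $\alpha$ of the Ritz value error for
Hermitian $M,D,K$ with $M>0$.}\label{tab}
\centering
\begin{tabular}{ll}
\hline\noalign{\smallskip}
eigenpair & $\alpha$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
real and positive & $2/\min\{2m-1,\ 2\kappa+2\}$\\
real and negative & $2/\min\{2m-1,\ 2\kappa\}$\\
real and neutral & $2/\min\{2m,\ m+\kappa,\ 2\kappa+2\}$\\
nonreal & $1/\min\{m,\ \kappa\}$\\
nonreal, with $M,D,K,U$ real & $2/\min\{m,\ \kappa\}$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

We prove that $d\leq c\,(\sin\theta_1)^{\alpha}$, where $\alpha$ is given in
Table~\ref{tab} and $c$ depends neither on $U$ nor on $m$. We also prove that
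each entry is attained by some QEP, for every $m$ and every admissible $\kappa$.
Every entry is at least twice the exponent of \cite{HJL}, and is at least
$1/(\kappa+1)$ however large the subspace is.

Our main tool is Pontryagin's invariant subspace theorem \cite{Pon}. The use of
indefinite inner products for quadratic pencils goes back to Krein and Langer
\cite{KL}. It is classical that, with $\kappa$ negative squares, Jordan chains at
real eigenvalues have length at most $2\kappa+1$ \cite{GLR}. This fact suggests
only the exponent $1/(2\kappa+1)$, and it supplies no uniform constant. We reach
the exact exponents by estimating the product of the \emph{two} smallest
singular values of $\hQ(\lambda_1)$ from both sides.

In Section~\ref{sec:ritz} we prove the upper bounds for Ritz values. In
Section~\ref{sec:sharp} we show that they are sharp. We also show there that the
order $2/(2m-1)$ is attained by every QEP that is sufficiently indefinite at a
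simple real eigenvalue. Section~\ref{sec:refined} treats refined Ritz vectors,
and Section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the $j$th
coordinate vector, and $\adj X$ for the adjugate of $X$. The singular values of
$X$ are $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$, and
$\pi(X)=\sigma_1(X)\sigma_2(X)$. Being the norm of the second compound matrix,
$\pi$ is submultiplicative and does not increase on passing to a submatrix. An
empty determinant equals one.

\section{Convergence of Ritz values}\label{sec:ritz}

We first normalize the problem. Let
\[
\rho=\max\bigl\{\|M^{-1/2}\cQ'(\tau)M^{-1/2}\|,\
\|M^{-1/2}\cQ(\tau)M^{-1/2}\|^{1/2}\bigr\}.
\]
Replace $\cQ(z)$ by $\rho^{-2}M^{-1/2}\cQ(\tau+\rho z)M^{-1/2}$ and the subspace
by its image under $M^{1/2}$. This divides $d$ by $\rho$ and changes
$\sin\theta_1$ by a factor of at most $(\|M\|\|M^{-1}\|)^{1/2}$. It preserves
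$\kappa$ and the row of Table~\ref{tab}. In this section we therefore assume
\begin{equation}\label{norm}
M=I,\qquad \tau=0,\qquad \|D\|\leq1,\qquad \|K\|\leq1 .
\end{equation}
Following \cite{HJL}, we use the companion linearization and the doubled
subspace. Define
\[
A=\begin{bmatrix}-D&-K\\ I&0\end{bmatrix},\quad
J=\begin{bmatrix}I&0\\0&-K\end{bmatrix},\quad
W=\begin{bmatrix}U&0\\0&U\end{bmatrix},
\]
and put $\widehat A=W^HAW$ and $\widehat J=W^HJW$. These have the same form as
$A$ and $J$, with $\widehat D,\widehat K$ in place of $D,K$. The eigenvalues of
$\widehat A$ are the Ritz values, and they are symmetric about the real axis. We
have
\begin{equation}\label{sym}
\widehat J\widehat A=\widehat A^H\widehat J,\qquad
\|\widehat A\|\leq\|A\|\leq2,\qquad \|\widehat J\|\leq\|J\|\leq1 .
\end{equation}
Hence $0<|\lambda_1|\leq2$, $\|\cQ(\lambda_1)\|\leq7$ and $d\leq4$.

Let $y_1$ be a unit vector with $y_1^H\cQ(\lambda_1)=0$, and let $\theta_1'$ be
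its angle to $\spn\{U\}$. We do not assume that $\theta_1'$ is small. If
$\lambda_1$ is real we take $y_1=x_1$. If $\lambda_1$ is nonreal and $D,K,U$ are
real we take $y_1=\bar x_1$. In both cases $\theta_1'=\theta_1$.

The first lemma shows that the two angles together control two singular values.

\begin{lemma}\label{lem:two}
We have
\begin{equation}\label{det}
|\det\hQ(\lambda_1)|\leq7^m\sin\theta_1\sin\theta_1' .
\end{equation}
If $m\geq2$ and $d>0$, then
\begin{equation}\label{two}
\pi\bigl(\hQ(\lambda_1)^{-1}\bigr)\geq\frac{1}{49\sin\theta_1\sin\theta_1'} .
\end{equation}
\end{lemma}

\begin{proof}
There are thin singular value decompositions
\[
(I-x_1x_1^H)U=X\Sigma V^H,\qquad (I-y_1y_1^H)U=X'\Sigma'V'^H
\]
with $\Sigma=\diag(\sin\theta_1,1,\dots,1)$ and
$\Sigma'=\diag(\sin\theta_1',1,\dots,1)$. Since
$\cQ(\lambda_1)=(I-y_1y_1^H)\cQ(\lambda_1)(I-x_1x_1^H)$, we obtain
\[
V'^H\hQ(\lambda_1)V=\Sigma'B\Sigma,\qquad B=X'^H\cQ(\lambda_1)X,\qquad\|B\|\leq7.
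\]
This gives \eqref{det}.

Now let $m\geq2$ and $d>0$, so that $\Sigma$, $\Sigma'$ and $B$ are nonsingular.
Partition
\[
B^{-1}=\begin{bmatrix}a&f^H\\ g&G\end{bmatrix},\qquad a\in\mathbb{C},
\]
and choose a unit vector $\xi$ with $f^H\xi=\|f\|$. The vector
$u=\left[\begin{smallmatrix}-\|f\|\\ a\xi\end{smallmatrix}\right]$ has the same
norm as the first row of $B^{-1}$, so $\|u\|\geq1/7$. Therefore
\[
B^{-1}u=\begin{bmatrix}0\\ aG\xi-\|f\|g\end{bmatrix}
\]
has norm at least $1/49$. Let $\xi'$ be the unit vector in the direction of
$aG\xi-\|f\|g$. Then
\[
\det\left(\begin{bmatrix}1&0\\0&\xi'\end{bmatrix}^H
\Sigma^{-1}B^{-1}\Sigma'^{-1}\begin{bmatrix}1&0\\0&\xi\end{bmatrix}\right)
=\frac{\|B^{-1}u\|}{\sin\theta_1\sin\theta_1'} .
\]
The left-hand side is at most $\pi(\hQ(\lambda_1)^{-1})$, which proves
\eqref{two}.\qed
\end{proof}

For an estimate in the opposite direction we use the finite-dimensional form of
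Pontryagin's theorem \cite{Pon}; see \cite[Section~5.12]{GLR}. It states that if
$H$ is Hermitian and nonsingular with $k$ negative eigenvalues, and $HC=C^HH$,
then $C$ has an invariant subspace of codimension $k$ on which the form $u^HHu$
is nonnegative. The statement remains true for singular $H$. Indeed, $\ker H$ is
invariant under $C$, so one can apply the theorem on the quotient by $\ker H$ and
take the preimage.

Let $k$ be the number of negative eigenvalues of $\widehat J$. It is the number
of positive eigenvalues of $\widehat K$, so
\[
k\leq r:=\min\{m,\kappa\}.
\]
Let $\mathcal P$ be an $\widehat A$-invariant, $\widehat J$-nonnegative subspace
of codimension $k$. In an orthonormal basis adapted to
$\mathcal P\oplus\mathcal P^\perp$,
\begin{equation}\label{block}
\widehat A=\begin{bmatrix}A_1&E\\0&A_2\end{bmatrix},\qquad
\widehat J=\begin{bmatrix}J_1&F\\F^H&J_2\end{bmatrix},\qquad J_1\geq0,
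\end{equation}
where $A_2$ has order $k$. In the same basis, define the contractions
\[
T=\diag\bigl(I,\tfrac14(A_2-\lambda_1I)\bigr),\qquad
T'=\diag\bigl(I,\tfrac14(A_2^H-\lambda_1I)\bigr).
\]
The next lemma says that, once these two factors are removed, the resolvent
grows no faster than that of a Hermitian matrix. Put
\[
d_*=\max\{d,\,|\mathrm{Im}\,\lambda_1|\}\leq4 .
\]

\begin{lemma}\label{lem:res}
If $d>0$, then $Z=T'\widehat J(\widehat A-\lambda_1I)^{-1}T$ satisfies
$\|Z\|\leq4/d_*$.
\end{lemma}

\begin{proof}
Let $R=(A_1-\lambda_1I)^{-1}$ and $Y=J_1R$. The first block column of the
identity in \eqref{sym} reads
\begin{equation}\label{rel}
J_1A_1=A_1^HJ_1,\qquad F^HA_1=E^HJ_1+A_2^HF^H .
\end{equation}
By the first relation, $A_1$ induces a selfadjoint operator on the quotient by
$\ker J_1$, equipped with the inner product $v^HJ_1u$. The eigenvalues of this
operator are real Ritz values, so their distances from $\lambda_1$ are at least
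$d_*$. Consequently
\[
|v^HJ_1Ru|\leq d_*^{-1}(u^HJ_1u)^{1/2}(v^HJ_1v)^{1/2},
\]
and $\|Y\|\leq1/d_*$. The second relation in \eqref{rel} gives
$(A_2^H-\lambda_1I)F^HR=F^H-E^HY$. Since
\[
(\widehat A-\lambda_1I)^{-1}T=\begin{bmatrix}R&-\frac14RE\\[2pt]0&\frac14I\end{bmatrix},
\]
block multiplication yields
\[
Z=\begin{bmatrix}I\\[2pt]-\frac14E^H\end{bmatrix}Y
\begin{bmatrix}I&\ -\frac14E\end{bmatrix}
+\begin{bmatrix}0&\frac14F\\[2pt]
\frac14F^H&\ \frac1{16}\bigl((A_2^H-\lambda_1I)J_2-F^HE\bigr)\end{bmatrix}.
\]
Here $\|E\|\leq2$, $\|F\|\leq1$ and $\|J_2\|\leq1$. Hence
$\|Z\|\leq\frac54d_*^{-1}+\frac14+\frac6{16}\leq4/d_*$.\qed
\end{proof}

Combining the two lemmas gives one inequality that holds for every eigenpair and
every subspace.

\begin{theorem}\label{thm:master}
Let $D$ and $K$ be Hermitian and assume \eqref{norm}. With $r=\min\{m,\kappa\}$,
\begin{equation}\label{master}
\Bigl(\frac d4\Bigr)^{r}\Bigl(\frac{d_*}4\Bigr)^{r+2}
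\leq\frac{49\sin\theta_1\sin\theta_1'}{|\lambda_1|^2} .
\end{equation}
\end{theorem}

\begin{proof}
If $d=0$ the left-hand side vanishes, because $\lambda_1$ is real when $r=0$.
Let $d>0$. If $\mu$ is an eigenvalue of $A_2$, then $\mu$ and $\bar\mu$ are Ritz
values. Both are at distance at least $d$ from $\lambda_1$, and one of them is at
distance at least $|\mathrm{Im}\,\lambda_1|$. Thus
\[
|\det T\,\det T'|\geq(dd_*/16)^k\geq(dd_*/16)^r .
\]
Since $T$ is a contraction, both $\|T^{-1}\|$ and $\pi(T^{-1})$ are at most
$|\det T|^{-1}$. The same holds for $T'$.

In the original basis, the leading $m\times m$ block of
$\widehat J(\widehat A-\lambda_1I)^{-1}=T'^{-1}ZT^{-1}$ is
$-\lambda_1\hQ(\lambda_1)^{-1}$. For $m\geq2$, Lemmas~\ref{lem:two}
and~\ref{lem:res} therefore give
\[
\frac{|\lambda_1|^2}{49\sin\theta_1\sin\theta_1'}
\leq\pi(T'^{-1})\,\|Z\|^2\,\pi(T^{-1})
\leq\Bigl(\frac4{d_*}\Bigr)^2\Bigl(\frac{16}{dd_*}\Bigr)^r ,
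\]
which is \eqref{master}. For $m=1$ we use norms and \eqref{det} instead, and get
\[
\frac{|\lambda_1|}{7\sin\theta_1\sin\theta_1'}
\leq\frac4{d_*}\Bigl(\frac{16}{dd_*}\Bigr)^r .
\]
This implies \eqref{master}, since $|\lambda_1|\leq7$ and $d_*\leq4$.\qed
\end{proof}

We can now establish the upper bounds. The eigenvalue need not be simple.

\begin{theorem}\label{thm:upper}
Let $D$ and $K$ be Hermitian, assume \eqref{norm}, and put
$b=x_1^H\cQ'(\lambda_1)x_1$. If $\lambda_1$ is real, then
\begin{align}
d&\leq4\,(7\sin\theta_1/|\lambda_1|)^{1/(\kappa+1)},\label{b1}\\
d&\leq4\,(\sin\theta_1)^{1/m},\label{b2}\\
d&\leq4\,(4\sin^2\theta_1/|\lambda_1|)^{1/(2m-1)}&&\text{if }m>\kappa,\label{b3}\\
d&\leq4\,(8\sin\theta_1/|b|)^{2/(2m-1)}&&\text{if }b\neq0,\label{b4}\\
d&\leq4\,(15\sin\theta_1/|\lambda_1b|)^{1/\kappa}&&\text{if }\lambda_1b<0.\label{b5}
\end{align}
If $\eta=|\mathrm{Im}\,\lambda_1|>0$, then
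\begin{equation}\label{b6}
d\leq\frac{16}{\eta}
\left(\frac{784\sin\theta_1\sin\theta_1'}{|\lambda_1|^2\eta^2}\right)^{1/\min\{m,\kappa\}} .
\end{equation}
Consequently, for every eigenpair of a Hermitian QEP with $M>0$ there is a
constant $c$, independent of $U$ and $m$, such that
$d\leq c\,(\sin\theta_1)^\alpha$ with $\alpha$ as in Table~\ref{tab}.
\end{theorem}

\begin{proof}
We may assume $d>0$. Bound \eqref{b6} follows from \eqref{master} and
$d_*\geq\eta$. From now on let $\lambda_1$ be real. Then $d_*=d$ and
$\theta_1'=\theta_1$, so \eqref{master} gives \eqref{b1}.

By \eqref{det}, the product of the $2m$ numbers $|\mu-\lambda_1|/4$, taken over
all Ritz values $\mu$, is at most $\sin^2\theta_1$. This proves \eqref{b2}.

Suppose that $\hQ(t)$ is not positive definite for some real $t\neq\lambda_1$.
Since $\hQ(z)>0$ for large real $|z|$, each of the intervals $(-\infty,t]$ and
$[t,\infty)$ contains a Ritz value. One factor of the product is then at least
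$|t-\lambda_1|/4$, and so
\begin{equation}\label{far}
(d/4)^{2m-1}\leq4\sin^2\theta_1/|t-\lambda_1| .
\end{equation}
If $m>\kappa$ we can take $t=0$, which proves \eqref{b3}.

For the last two bounds we use the inequality
\begin{equation}\label{quad}
|u^HHu-v^HHv|\leq2\|H\|\sin\angle(u,v)
\end{equation}
for unit vectors $u,v$. It holds because $uu^H-vv^H$ has trace norm
$2\sin\angle(u,v)$.

Bound \eqref{b4} is trivial unless $\sin\theta_1\leq|b|/8$, which we now assume.
Let $u\in\spn\{U\}$ be a unit vector at angle $\theta_1$ to $x_1$, and write
$u^H\cQ(\lambda_1+s)u=s^2+\tilde bs+\tilde c$. By \eqref{quad} with $H=D$, we
have $|\tilde b-b|\leq|b|/4$. The Hermitian matrix $\cQ(\lambda_1)$ annihilates
$x_1$, so $|\tilde c|\leq7\sin^2\theta_1\leq7b^2/64$. At $s=-b/2$ the quadratic
is thus at most $(\frac14-\frac38+\frac7{64})b^2<0$. Now \eqref{far} with
$t=\lambda_1-b/2$, together with $|b|\leq5$, gives \eqref{b4}.

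To prove \eqref{b5}, let
$v=\left[\begin{smallmatrix}\lambda_1x_1\\x_1\end{smallmatrix}\right]/\sqrt{1+\lambda_1^2}$.
Then
\[
Av=\lambda_1v,\qquad\|(I-WW^H)v\|=\sin\theta_1,\qquad
v^HJv=\frac{\lambda_1b}{1+\lambda_1^2}\leq-\frac{|\lambda_1b|}5 .
\]
The subspace $W\mathcal P$ is $J$-nonnegative, so by \eqref{quad} its distance
from $v$ is at least $|\lambda_1b|/10$. On the other hand,
$(\widehat A-\lambda_1I)W^Hv=W^HA(WW^H-I)v$ has norm at most $2\sin\theta_1$. Let
$v_2$ be the component of $W^Hv$ in $\mathcal P^\perp$. By \eqref{block},
$\|(A_2-\lambda_1I)v_2\|\leq2\sin\theta_1$. Since
$\|T^{-1}\|\leq|\det T|^{-1}\leq(4/d)^\kappa$, we get
$\|v_2\|\leq\frac12(4/d)^\kappa\sin\theta_1$. Therefore
\[
|\lambda_1b|/10\leq\sin\theta_1+\|v_2\|\leq\tfrac32(4/d)^\kappa\sin\theta_1,
\]
which is \eqref{b5}.

The first row of Table~\ref{tab} follows from \eqref{b1} and \eqref{b4}, and the
second from \eqref{b4} and \eqref{b5}. The third follows from \eqref{b2} if
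$m\leq\kappa$, from \eqref{b3} if $m=\kappa+1$, and from \eqref{b1} if
$m\geq\kappa+2$. The last two follow from \eqref{b6}, with $\sin\theta_1'\leq1$
and $\theta_1'=\theta_1$ respectively. All the outer exponents lie in $(0,2]$, so
the constants are bounded independently of $m$.\qed
\end{proof}

Bound \eqref{b1} involves neither $m$ nor $n$, nor any gap or condition number of
$\lambda_1$. It also does not require $\widehat K$ to be nonsingular.

\section{Sharpness of the orders}\label{sec:sharp}

We now drop the scaling in \eqref{norm}. Our basic examples use hyperplanes. If
$\spn\{U\}$ is the hyperplane with unit normal $\nu$, then
\begin{equation}\label{hyp}
\det\hQ(z)=\nu^H\adj\cQ(z)\,\nu,\qquad\sin\theta_1=|\nu^Hx_1| .
\end{equation}
We write $X^{(1)}$ for the matrix $X$ with its first row and column deleted.

Two families of monic real symmetric quadratic pencils serve as building blocks.
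For $\ell\geq1$, let $T_\ell(s)$ be the tridiagonal matrix of order
$j=\lceil\ell/2\rceil$ with diagonal $s^2,s^2+1,\dots,s^2+1$ and off-diagonal
entries $-s$, with $2s$ added to the last diagonal entry if $\ell$ is odd. Put
\[
T_\ell^+(s)=\begin{bmatrix}T_\ell(s)&e_1\\e_1^T&s^2-3\end{bmatrix}.
\]
For $\ell=0$, let $T_0$ be empty and $T_0^+(s)=s^2-3$.

\begin{lemma}\label{lem:tri}
The determinant of $T_\ell(s)$ is $s^\ell$ for even $\ell$ and $s^\ell(s+2)$ for
odd $\ell$. The matrices $T_\ell(-1)$ and $T_\ell^+(-1)$ are nonsingular, and
each has $\lfloor\ell/2\rfloor$ positive eigenvalues. For $|s|\leq1/20$,
\[
|\det T_\ell^{(1)}(s)|\geq0.89\quad(\ell\geq1),\qquad
|\det T_\ell^+(s)|\geq0.58\quad(\ell\geq0).
\]
\end{lemma}

\begin{proof}
The case $\ell=0$ is clear. Let $\ell\geq1$. By the three-term recurrence, the
leading principal minors of $T_{2j}(s)$ are $s^2,s^4,\dots,s^{2j}$, and
$\det T_{2j}^{(1)}(s)=\sum_{i<j}s^{2i}$. Adding $2s$ to the last diagonal entry
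adds $2s^{2j-1}$ to $\det T_{2j}$ and $2s\sum_{i<j-1}s^{2i}$ to
$\det T_{2j}^{(1)}$, the sums starting at $i=0$. This gives the determinants.

At $s=-1$ all leading minors equal $1$, except that the last equals $-1$ when
$\ell$ is odd. This gives the inertia of $T_\ell(-1)$. Also
$e_1^TT_\ell(-1)^{-1}e_1$ equals $j$ for even $\ell$ and $j-2$ for odd $\ell$.
The Schur complement of $T_\ell(-1)$ in $T_\ell^+(-1)$ is therefore at most $-1$.

Finally, for $|s|\leq1/20$ we have $|\det T_\ell^{(1)}-1|\leq0.11$ and
$|(s^2-3)\det T_\ell|\leq0.31$. The estimates follow from
$\det T_\ell^+=(s^2-3)\det T_\ell-\det T_\ell^{(1)}$.\qed
\end{proof}

The second family consists of systems with a single damper. That such systems
can have a prescribed stable spectrum is known; see Veseli\'c \cite{Ves}. Let
$q(z)=z^2+2z+2$, with roots $\zeta=-1+i$ and $\bar\zeta$.

\begin{lemma}\label{lem:hur}
For each $j\geq1$ there are $\omega_1,\dots,\omega_j>0$ and $f\in\mathbb{R}^j$
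such that
\[
H_j(z)=\diag(z^2+\omega_1^2,\dots,z^2+\omega_j^2)+zff^T
\]
satisfies $\det H_j=q^j$ and $f^T\adj H_j(\zeta)\,f\neq0$.
\end{lemma}

\begin{proof}
Let $g$ and $h$ be the even and odd parts of $q^j$. The roots of $q^j$ lie in the
open left half-plane, so the Hermite--Biehler theorem \cite[Chapter~XV]{Gan}
gives
\[
g(z)=\prod_{l=1}^j(z^2+\omega_l^2),\qquad
\frac{h(z)}{g(z)}=\sum_{l=1}^j\frac{f_l^2z}{z^2+\omega_l^2}
\]
with $\omega_l>0$ and $f_l>0$. Hence $\det H_j=g+h=q^j$ and
$f^T\adj H_j(z)\,f=h(z)/z$. Moreover $h(\zeta)=-g(\zeta)\neq0$.\qed
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix a row of Table~\ref{tab} and integers $m\geq1$ and $\kappa\geq1$, with
$\kappa=0$ also allowed in the first row. There are a Hermitian QEP with $M=I$
and this value of $\kappa$ at $\tau=0$, an eigenpair belonging to that row, and
$m$-dimensional subspaces $\mathcal U_\theta$, continuous in
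$\theta\in[0,\pi/2)$ and at angle $\theta$ to $x_1$, such that
\[
d\geq c'(\sin\theta)^\alpha
\]
for some $c'>0$ and all small $\theta$. Except in the third row, $\lambda_1$ is
simple. Except in the fourth row, the coefficients and subspaces are real.

In the first three rows one can take $\lambda_1=1$ and $c'=1/20$, for all
$\theta$, with $\|D\|$ and $\|K\|$ bounded by an absolute constant.
\end{theorem}

\begin{proof}
It is enough to find examples whose subspace dimension and inertia count are at
most $m$ and $\kappa$. Indeed, we can raise the dimension by appending diagonal
entries $z^2-9$ and including the new coordinates in the subspace. This only adds
the Ritz values $\pm3$. We can raise the inertia count by appending diagonal
entries $z^2+9$ and leaving the new coordinates out.

\emph{Real eigenvalues.} Write $\alpha=2/N$ and $s=z-1$, so that $\tau=0$
corresponds to $s=-1$. Choose a block $P(s)$ and an integer $\ell$ as follows.
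\[
\begin{array}{lll}
\text{positive:}&P=T_1,&\ell=\min\{2m-2,\,2\kappa+1\},\\
\text{negative:}&P=s(s-2),\quad&\ell=\min\{2m-2,\,2\kappa-1\},\\
\text{neutral, }m\leq\kappa+1:\quad&P=T_2,&\ell=\min\{2m-2,\,2\kappa-1\},\\
\text{neutral, }m\geq\kappa+2:&P=T_3,&\ell=2\kappa-1.
\end{array}
\]
Let $\cQ(z)=\diag(P(s),T_\ell^+(s))$, and let $n$ be its order. In each case
$n-1\leq m$, and $(1,e_1)$ is an eigenpair of the required kind. By
Lemma~\ref{lem:tri}, $\cQ(0)$ is nonsingular with at most $\kappa$ positive
eigenvalues, $\det P\det T_\ell$ has a zero of order $N$ at $s=0$, and the
eigenvalue is simple in the first two cases.

Let $\mathcal U_\theta$ have the normal $\sin\theta\,e_1+\cos\theta\,e_n$. By
\eqref{hyp},
\begin{equation}\label{ritzpoly}
\det\hQ=\cos^2\theta\,\det P\,\det T_\ell+\sin^2\theta\,\det P^{(1)}\det T_\ell^+ .
\end{equation}
For $|s|\leq1/20$, the first term has modulus at most $2.05^2|s|^N$ and the
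second has modulus at least $\frac12\sin^2\theta$. A root in this disc therefore
satisfies $|s|^N\geq\frac19\sin^2\theta$. So every root satisfies
$|s|\geq\frac1{20}(\sin\theta)^{2/N}$. The matrices $D$ and $K$ have uniformly
bounded entries and at most three nonzero entries in each row, which bounds
their norms.

\emph{Nonreal eigenvalue, real data.} Let $r=\min\{m,\kappa\}$ and
\[
\cQ(z)=\diag\bigl(q(z),H^+(z)\bigr),\qquad
H^+(z)=\begin{bmatrix}H_{r-1}(z)&f\\f^T&z^2-1\end{bmatrix},
\]
where $H^+=z^2-1$ if $r=1$. Since $H_{r-1}(0)>0$, the matrix $\cQ(0)$ has $r$
positive eigenvalues and one negative eigenvalue. By Lemma~\ref{lem:hur},
$\det H^+(\zeta)\neq0$, so $(\zeta,e_1)$ is a simple eigenpair. With the normal
$\sin\theta\,e_1+\cos\theta\,e_{r+1}$ we obtain, as in \eqref{ritzpoly},
\[
\det\hQ=\cos^2\theta\;q^r+\sin^2\theta\,\det H^+ .
\]
Hence $d\geq c'(\sin\theta)^{2/r}$.

\emph{Nonreal eigenvalue, complex data.} With the same $r$, let
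\[
\cQ(z)=\begin{bmatrix}H_r(z)&(z-\bar\zeta)f\\(z-\zeta)f^T&z^2-1\end{bmatrix}.
\]
Its coefficients are Hermitian, and $\cQ(0)$ again has $r$ positive eigenvalues
and one negative eigenvalue. We have
\[
\det\cQ=q\,\bigl[(z^2-1)q^{r-1}-f^T\adj H_r\,f\bigr].
\]
The bracket does not vanish at $\zeta$. For $r\geq2$ this is
Lemma~\ref{lem:hur}, and for $r=1$ the bracket is $z^2-3$. So $\zeta$ is simple,
and $\adj\cQ(\zeta)=\gamma x_1y_1^H$ with $\gamma\neq0$.

The vector $x_1$ is a null vector of $H_r(\zeta)$ followed by a zero. In
contrast, $y_1^He_{r+1}\neq0$. Otherwise the leading part $y$ of $y_1$ would
satisfy $y^Hf=0$ and $y^HH_r(\zeta)=0$, hence
$y^H\diag(\zeta^2+\omega_l^2)=0$ and $y=0$.

Take the normal $\nu=\sin\theta\,x_1+\cos\theta\,e_{r+1}$. By \eqref{hyp},
$\det\hQ=q^r+\theta\psi+O(\theta^2)$ coefficientwise, for a fixed polynomial
$\psi$. Since $\det\hQ(\zeta)=\gamma\sin\theta\,y_1^H\nu$, we have
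$\psi(\zeta)=\gamma\,y_1^He_{r+1}\neq0$. Hence $d\geq c'\theta^{1/r}$ for small
$\theta$.\qed
\end{proof}

The constants for real eigenvalues are uniform on both sides, so they also
describe sequences of growing problems and subspaces. Suppose that \eqref{norm}
holds and that the real eigenvalue $\lambda_1$ stays away from zero. By
\eqref{b1} and \eqref{b2}, $d\to0$ whenever
\[
\min\{m,\kappa+1\}=o\bigl(\log(1/\sin\theta_1)\bigr).
\]
By the first row of Theorem~\ref{thm:sharp}, this condition cannot be weakened.

The problems in Theorem~\ref{thm:sharp} were built for the purpose. The next
result shows that the order $2/(2m-1)$ is attained by every problem that
satisfies an open condition.

\begin{theorem}\label{thm:every}
Let $\lambda_1$ be a simple real eigenvalue of a Hermitian QEP with $M>0$, and
let $m\geq2$. Suppose that
$\cos\phi\,\cQ(\lambda_1)+\sin\phi\,\cQ'(\lambda_1)$ has at least $9m$ positive
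eigenvalues for every real $\phi$. Then there are $c'>0$ and $m$-dimensional
subspaces at every angle $\theta\in(0,\pi/2)$ to $x_1$, measured in the $M$-inner
product, for which $d\geq c'(\sin\theta)^{2/(2m-1)}$.
\end{theorem}

\begin{proof}
We may take $M=I$. Write $\cQ(\lambda_1+s)=Q_0+sQ_1+s^2I$ and $C=Q_0+iQ_1$. By
compactness there is $\gamma>0$ such that each matrix in the hypothesis has $9m$
eigenvalues that are at least $\gamma$. The numerical range of $C$ on any
subspace of codimension less than $9m$ is convex and has support function at
least $\gamma$. It therefore contains the disc $|z|\leq\gamma$.

Let $\omega=e^{2\pi i/3}$. Choose $3(m-1)$ unit vectors one after another. We
require each to be orthogonal to $u$, $Q_0u$ and $Q_1u$, for $u=x_1$ and for
every vector $u$ chosen earlier. These are fewer than $9m$ conditions, so we may
prescribe the Rayleigh quotient of $C$ at each vector anywhere in the disc. In
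this way we get $F_0,F_1,F_2\in\mathbb{C}^{n\times(m-1)}$ with
\[
F_j^HF_l=\delta_{jl}I,\qquad F_j^HCF_l=\delta_{jl}\gamma\omega^jI,\qquad
F_j^H\cQ(z)x_1\equiv0 .
\]
We now use Mirman's triangle dilation \cite{Mir}. Write
$\varepsilon^2T_{2m-2}(s/\varepsilon)=B_0+sB_1+s^2I$ and $B=B_0+iB_1$. For small
$\varepsilon>0$ the matrices
\[
P_j=\tfrac13\bigl(I+\gamma^{-1}(\bar\omega^jB+\omega^jB^H)\bigr),\qquad j=0,1,2,
\]
are positive definite, with $\sum P_j=I$ and $\sum\gamma\omega^jP_j=B$. Hence
$V=\sum F_jP_j^{1/2}$ has orthonormal columns, and
\[
V^H\cQ(\lambda_1+s)V=\varepsilon^2T_{2m-2}(s/\varepsilon),\qquad
V^H\cQ(z)x_1\equiv0 .
\]
The first matrix has determinant $s^{2m-2}$, and its adjugate at $s=0$ is
$\varepsilon^{2m-4}e_1e_1^T$.

Since $\ker Q_0=\spn\{x_1\}$ and $Ve_1\perp x_1$, we can define
$w=Q_0Ve_1/\|Q_0Ve_1\|$. This vector is orthogonal to $x_1$, and also to the
columns of $V$ because $B_0e_1=0$. Let $x_\theta=\cos\theta\,x_1+\sin\theta\,w$
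and $U=[V,x_\theta]$. Then $\theta_1=\theta$. With $\cQ=\cQ(\lambda_1+s)$,
\[
\det\hQ=s^{2m-2}\,x_\theta^H\cQ x_\theta
-\sin^2\theta\;w^H\cQ V\adj(V^H\cQ V)\,V^H\cQ w .
\]
Here $x_\theta^H\cQ x_\theta=\sin^2\theta\,w^HQ_0w+O(s)$, uniformly in $\theta$.
Thus
\[
\det\hQ=O(s^{2m-1})+\sin^2\theta\,\psi(s),
\]
where the polynomial $\psi$ does not depend on $\theta$ and
$\psi(0)=-\varepsilon^{2m-4}\|Q_0Ve_1\|^2\neq0$. So every root in a fixed small
disc about $s=0$ has $|s|^{2m-1}$ bounded below by a positive multiple of
$\sin^2\theta$.\qed
\end{proof}

We end the section by showing that Hermitian structure cannot replace the
assumption $M>0$. A non-Hermitian pencil with similar behavior is given in
\cite[Example~3]{Shao}.

\begin{example}
Let
\[
\cQ(z)=\diag\bigl(z^2-1,\ z(z-2),\ z(z+2),\ 2-\tfrac12z^2\bigr).
\]
Then $M$ is nonsingular but indefinite, and $(1,e_1)$ is a simple eigenpair. Take
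the hyperplane orthogonal to $[t,1,1,1]^T$, whose angle to $e_1$ tends to zero
with $t$. The reciprocals of the last three diagonal entries sum to zero. By
\eqref{hyp}, $\det\hQ(z)$ is therefore a nonzero multiple of $z^2(z^2-4)^2$ for
every $t>0$. The Ritz values are $0$ and $\pm2$, and $d=1$ however accurate the
subspace is.
\end{example}

\section{Convergence of refined Ritz vectors}\label{sec:refined}

A refined Ritz vector $\tilde z_1$ is a unit vector that minimizes
$\|\cQ(\mu_1)u\|$ over the unit vectors $u\in\spn\{U\}$. The estimate
$\sin\angle(x_1,\tilde z_1)=O(d+\theta_1)$ of \cite{HJL} leaves open whether a
slowly converging Ritz value really slows the vector down. In the worst case it
does.

\begin{theorem}\label{thm:refined}
Let $\lambda_1$ be a simple eigenvalue of a Hermitian QEP with $M>0$ and
$n\geq2$, and let $\alpha$ be as in Table~\ref{tab}. Then
\[
\sin\angle(x_1,\tilde z_1)\leq c\,(\sin\theta_1)^{\min\{1,\alpha\}}
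\]
with $c$ independent of $U$ and $m$. In each of the four rows that admit simple
eigenvalues, and for all $m$ and $\kappa$ as in Theorem~\ref{thm:sharp}, the
exponent cannot be increased.
\end{theorem}

\begin{proof}
Let $\varphi=\angle(x_1,\tilde z_1)$ and
$\Delta=\|\cQ(\mu_1)-\cQ(\lambda_1)\|$. Comparing $\tilde z_1$ with a unit vector
of the subspace at angle $\theta_1$ to $x_1$ gives
\begin{equation}\label{resid}
\|\cQ(\mu_1)\tilde z_1\|\leq\|\cQ(\lambda_1)\|\sin\theta_1+\Delta .
\end{equation}
Hence
\[
\sigma_{n-1}(\cQ(\lambda_1))\sin\varphi\leq\|\cQ(\lambda_1)\tilde z_1\|
\leq\|\cQ(\lambda_1)\|\sin\theta_1+2\Delta .
\]
Since $\sigma_{n-1}(\cQ(\lambda_1))>0$ and $\Delta=O(d)$, the upper bound follows
from Theorem~\ref{thm:upper}.

If $\alpha\geq1$, sharpness is clear from $\varphi\geq\theta_1$. Let $\alpha<1$,
so that $m\geq2$, and take the example of Theorem~\ref{thm:sharp}. Choose
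$u\in\mathcal U_0$ not parallel to $x_1$. As $\lambda_1$ is simple, the vectors
$g=\cQ(\lambda_1)u$ and $h=\cQ'(\lambda_1)x_1$ are nonzero. The rank one matrix
$hg^H$ is not skew-symmetric, so $g^HGh$ does not vanish for all real symmetric
$G$. Hence there is a real nonsingular $S$ with $g^HSS^Th\neq0$.

Replace $\cQ$ by $S^T\cQ S$, apply $S^{-1}$ to $x_1$, $u$ and
$\mathcal U_\theta$, and renormalize $x_1$. This preserves the Ritz values,
$\kappa$ and the row of Table~\ref{tab}, and it changes $\sin\theta_1$ by a
bounded factor. We may thus assume that
\[
\beta:=(\cQ(\lambda_1)u)^H\cQ'(\lambda_1)x_1\neq0 .
\]
Let $\theta\to0$ through positive values, and choose
$u_\theta\in\mathcal U_\theta$ with $u_\theta\to u$. We have $\varphi\to0$, and
$\theta_1=o(d)$ because $\alpha<1$. The stationarity of $\tilde z_1$ and
\eqref{resid} give
\[
(\cQ(\mu_1)u_\theta)^H\cQ(\mu_1)\tilde z_1
=\|\cQ(\mu_1)\tilde z_1\|^2\,u_\theta^H\tilde z_1=O(d^2).
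\]
On the other hand, if the phase of $\tilde z_1$ is chosen so that
$x_1^H\tilde z_1\geq0$, then
\[
\cQ(\mu_1)\tilde z_1=\cos\varphi\,(\mu_1-\lambda_1)\cQ'(\lambda_1)x_1
+O(d^2+\sin\varphi).
\]
Together these yield $(|\beta|+o(1))\,d=O(d^2+\sin\varphi)$. So $\sin\varphi$ is
bounded below by a positive multiple of $d$, and hence of
$(\sin\theta_1)^\alpha$.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

For Hermitian QEPs with $M>0$, we have found the exact worst-case order of
convergence of Ritz values in terms of the subspace dimension $m$, the inertia
count $\kappa$ and the kind of eigenpair. For simple eigenvalues we have done the
same for refined Ritz vectors. The dimension matters only until it reaches
$\kappa+2$. Problems with small $\kappa$, such as gyroscopic systems whose
stiffness matrix has few negative eigenvalues, therefore satisfy H\"older bounds
that are uniform over subspaces of all dimensions.

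These orders refer to the least favorable subspaces. A particular eigensolver may
converge faster, and so may every sequence of subspaces for a particular QEP. We
have determined the order of an individual problem only for our examples and
under the hypothesis of Theorem~\ref{thm:every}.

\end{document}
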